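# The Sample Complexity of Exact Recovery by Weight Decay in Overparameterized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight decay selects, among the networks that fit the data, one with the smallest weights. We determine, up to logarithmic factors, how many Gaussian samples it needs in order to return a two-layer relu teacher exactly when the student is arbitrarily wide. For a random teacher with $k\le d^{O(1)}$ neurons in dimension $d$, the answer is $kd$ if the output weights share one sign, and $kd\sqrt{\min(k,d)}$ if their signs are balanced. The upper bounds hold for every teacher with incoherent neurons. The proof treats the dual certificate as a wide random relu network that must fit prescribed values and directional derivatives.

## 1 Introduction

An overparameterized network can fit its training set in many ways, and weight decay is the standard means of choosing among them. For a two-layer network $f(x)=\sum_{l=1}^m a_l\sigma(w_l^Tx)$ with $\sigma(z)=\max(0,z)$, vanishing weight decay leads to the problem

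$$
\min_{a,W}\ \Omega(a,W):=\frac12\sum_{l=1}^m\big(a_l^2+\|w_l\|^2\big)\quad\text{subject to}\quad f(x_j)=y_j,\quad j=1,\dots,n. \tag{1}
$$

This is an $\ell_1$ minimization over a continuum of neurons [3,12]. Suppose that the labels come from a teacher with $k$ neurons in dimension $d$. By analogy with compressed sensing, one may hope that (1) returns the teacher exactly once $n$ is of the order of its $kd$ parameters.

Several works support this hope in special cases. Akiyama and Suzuki [2] proved recovery from $\mathrm{poly}(k,d)$ samples for teachers with orthogonal neurons, so that $k\le d$. Wang, Hua, Candès and Pilanci [16] found phase transitions at $n$ proportional to $d$ for planted linear and single-neuron models, and gave guarantees as $n\to\infty$ for special teachers with several neurons. Zhou and Ge [17] built a dual certificate for separated neurons from high-order Hermite polynomials, but for the population loss. Del Grande, Brune and Carioni [8] derived sparsity and stability from conditions on a given certificate. To our knowledge, no sample bound for exact recovery was known for $k>d$, and the correct dependence on $k$ was not known even for $k\le d$.

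Our approach comes from the analysis of Sobolev training by Cocola and Hand [7]. They observed that the value and the directional derivatives of a relu neuron at a point share one activation gate. As a result, the joint Gram matrix of value and derivative features is positive definite at separated points, and it stays so at finite width by a matrix Chernoff bound. We use this idea with the roles of data and weights exchanged. A dual certificate for (1) is a relu network whose $n$ hidden weights are the random training inputs. At each teacher neuron it must take the value $\pm1$ and have zero tangential derivatives.

In this paper we solve this Sobolev fitting problem while keeping the fitted network between $-1$ and $1$ on the whole sphere. For teachers whose output weights have one sign, $\tilde O(kd)$ samples suffice. For general signs $\tilde O\big(kd\sqrt{\min(k,d)}\big)$ samples suffice, and we prove that the extra factor is necessary. The analogy with compressed sensing therefore fails for teachers of mixed sign.

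## 2 Main Result

The inputs $x_1,\dots,x_n$ are independent $\mathcal N(0,I_d)$ vectors, and the labels are

$$
y_j=f^*(x_j),\qquad f^*(x)=\sum_{i=1}^k a_i^*\sigma(v_i^Tx).
$$

Here $k,d\ge2$, $\|v_i\|=1$ and $a_i^*\neq0$. We write $s_i=\operatorname{sgn}(a_i^*)$. By homogeneity, inputs drawn uniformly from the sphere give the same problem (1).

**Assumption 1.** *There is $\alpha>0$ such that $|v_i^Tv_{i'}|\le\mu:=k^{-\alpha}$ for all $i\ne i'$.*

If the $v_i$ are independent and uniform on the sphere and $k\le d^A$, the assumption holds with $\alpha=1/(4A)$ with probability at least $1-k^2e^{-\sqrt d/2}$. Throughout, $C,c>0$ depend only on $\alpha$, while $C_0,c_0>0$ are absolute. Their values may change from line to line.

Define the features

$$
\psi_0(x)=x,\qquad \psi_i(x)=\operatorname{sgn}(v_i^Tx)\,x\quad(1\le i\le k),
$$

and stack them into $\psi(x)\in\mathbb R^{(k+1)d}$. For a block vector $g=(g_0,\dots,g_k)$ let $\|g\|_\infty=\max_i\|g_i\|$. Expectations and $L^p$ norms refer to the standard Gaussian measure. A weight function $q\in L^2$ defines an infinitely wide network

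$$
\eta_q(w)=\mathbb E\big[q(x)\,|w^Tx|\big],\qquad\text{with}\qquad \nabla\eta_q(v_i)=\mathbb E[q\,\psi_i].
$$

The component of this gradient along $v_i$ is the value $\eta_q(v_i)$. The other components are the tangential derivatives.

**Definition 1.** *Let $H^\infty=\mathbb E[\psi\psi^T]$, and let $\lambda_*$ be its smallest eigenvalue.*

At infinite width, arbitrary values and derivatives can be fitted by a smooth network.

**Proposition 1.** *Under Assumption 1, let $t\ge t_0(\alpha)$ be a multiple of four. For every $g$ there is a polynomial $Q_g$ of degree at most $t$ such that $\mathbb E[Q_g\psi]=g$, $\|Q_g\|_{L^2}\le C(t)\|g\|$, and*

$$
|\eta_{Q_g}(w)|+\|\nabla^2\eta_{Q_g}(w)\|\le C_0t^2\|g\|_\infty\qquad\text{for all unit }w.
$$

*In particular $\lambda_*\ge c$.*

Our main result is the following.

**Theorem 1.** *Suppose Assumption 1 holds and $\delta\in(0,1)$. Let $\kappa=1$ if all the $s_i$ are equal, and $\kappa=\sqrt{\min(k,d)}$ otherwise. If*

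$$
n\ge C\,\kappa\,kd\,\log^C(kd/\delta),
$$

*then with probability at least $1-\delta$ the following holds for all widths $m\ge k$ and all magnitudes $|a_i^*|>0$. Every minimizer of (1) satisfies $f=f^*$ on $\mathbb R^d$, and each of its neurons with $a_lw_l\neq0$ is parallel to some $v_i$.*

Both rates are optimal up to the logarithmic factor.

**Theorem 2.** *Fix the signs $s_i$ and $\delta\in(0,1)$. Let the $v_i$ be independent, uniform on the sphere and independent of the inputs, and let $m>n$.*

*(a) If $n<kd$, then almost surely no minimizer of (1) computes $f^*$.*

*(b) If $|\sum_is_i|\le\sqrt{k\log(kd)}$ and*

$$
n\le c_0\,\frac{kd\sqrt{\min(k,d)}}{\log^3(kd/\delta)},
$$

*then with probability at least $1-\delta$ no minimizer of (1) computes $f^*$.*

The theorems are proved in Sections 3 and 4. We first record what the same certificate gives when the penalty is positive.

### 2.1 Consequences for noisy labels

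For $w\neq0$, let $\operatorname{dist}(w)$ be the distance from $w/\|w\|$ to $\{\pm v_1,\dots,\pm v_k\}$. Define

$$
D(a,W)=\sum_{l:\,w_l\ne0}|a_l|\,\|w_l\|\operatorname{dist}(w_l)^2 .
$$

**Corollary 1.** *Under the hypotheses of Theorem 1, with probability at least $1-\delta$ the following holds for all $m\ge k$, $\xi\in\mathbb R^n$ and $\lambda>0$. Every minimizer of $\frac12\sum_j(f(x_j)-y_j-\xi_j)^2+\lambda\Omega$ satisfies*

$$
D\le10\sqrt k\,(\|\xi\|+\lambda)^2/\lambda .
$$

### 2.2 Discussion

The gap between the two rates comes from the kinks of the certificate. Each sample $x_j$ has $|v_i^Tx_j|$ of order $1/k$ for some teacher neurons, and so places a kink close to them. If the teacher has both signs, this kink bends the wrong way for one of those neurons, whichever sign the coefficient of $x_j$ has. For $n$ below about $kd^{3/2}$, the kink can be reached without crossing any other, and this forces the coefficient to be small. For $n$ below about $k^{3/2}d$, such small coefficients cannot produce the required values.

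Our results concern global minimizers, and make no claim that gradient descent finds them. Theorem 2 excludes exact recovery but not small test error. We have not optimized the power of the logarithm in Theorem 1. Sharp rates for teachers with biases, or with strongly correlated neurons, remain open.

## 3 Proof of Theorem 1

Certificates that interpolate values and derivatives are standard in super-resolution [6]. To sample one we use the golfing scheme of Gross [9], which Poon, Keriven and Peyré [13] applied to smooth features on continuous domains. Their argument controls the Hessian of the sampled certificate. Ours is piecewise linear, and its sampling error at distance $r$ from a teacher neuron scales like $r^{3/2}$, which exceeds any quadratic margin for small $r$. We therefore give the certificate a cusp of order $r^{3/2}$, and we move weight of the wrong sign away from the teacher's hyperplanes.

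If all signs are equal, we may assume $s_i=1$, and we set $B=\sqrt k$. Otherwise we set $B=0$.

**Proposition 2.** *Under the hypotheses of Theorem 1, with probability at least $1-\delta$ the vectors $\psi(x_j)$ span $\mathbb R^{(k+1)d}$, and there is $p\in\mathbb R^n$ with $\|p\|\le1/2$ and $\sum_jp_jx_j=0$ such that $\eta(w)=\sum_jp_j|w^Tx_j|$ satisfies*

$$
\eta(v_i)=(1+B)s_i,\qquad |\eta(w)|\le1+B-\tfrac1{10}\operatorname{dist}(w)^2\quad\text{for all unit }w. \tag{2}
$$

Let $L=\max(L_0,\log(kd/\delta))$, where $L_0=L_0(\alpha)$ is large and is chosen after all other constants. A quantity is *negligible* if it is at most $e^{-cL^2}$. It remains negligible after multiplication by $e^{CL}$.

Below, $u$ denotes a vector orthogonal to the neuron $v_i$ under discussion, and $r=\|u\|\le1$. The Taylor remainder of a single feature is

$$
R_{i,u}(x)=|(v_i+u)^Tx|-(v_i+u)^T\psi_i(x).
$$

With $\Delta(r)=\sqrt{1+r^2}-1\in[r^2/3,r^2/2]$, it satisfies

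$$
0\le R_{i,u}(x)\le2|u^Tx|\,\mathbb I\{|v_i^Tx|\le|u^Tx|\},\qquad \mathbb E R_{i,u}=\sqrt{2/\pi}\,\Delta(r). \tag{3}
$$

By homogeneity, $\mathbb E[qR_{i,u}]$ is the first-order Taylor remainder of $\eta_q$ at $v_i$.

Put $r_1=(1-2^{-\alpha})/2$. A unit vector is *near $v_i$* if it is a multiple of some $v_i+u$ with $r\le r_1$. It is *far* if it is near no neuron. We call $|w^Tx|$ and $w^T\psi_i(x)$, for unit $w$ and $0\le i\le k$, the *test functions*.

### 3.1 Analysis at infinite width

Let $h_l$ be the orthonormal Hermite polynomials, and write $|z|=\sum_l\beta_lh_l(z)$. The coefficient $\beta_l$ vanishes exactly when $l$ is odd, and $|\beta_l|\le C_0(1+l)^{-5/4}$. Let $t=t(\alpha)$ be a large multiple of four, fixed in the proof of Lemma 2. For an even function $\varphi=\sum_l\hat\varphi_lh_l$ set

$$
\Pi\varphi=\sum_{l<t}\hat\varphi_lh_l+\frac{h_t}{\beta_t}\sum_{l\ge t}\hat\varphi_l\beta_l .
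$$

Then $\varphi-\Pi\varphi$ is orthogonal to $|z|$ and to all polynomials of degree below $t$. The weight that produces the cusp, and the margin it provides, are

$$
\phi(z)=(|z|+1/k)^{-1/2},\qquad \omega(r)=r^2\phi(r).
$$

We begin with three tail bounds. Lemmas stated without proof are proved in Appendix A.

**Lemma 1.** *There is $C_1=C_1(\alpha)\ge10$ such that, with $\Lambda=L^{C_1}$, each of the following fails with negligible probability for $x\sim\mathcal N(0,I_d)$:*

*(i) $|Q(x)|\le\Lambda\|Q\|_{L^2}$, for any fixed polynomial $Q$ of degree at most $t$;*

*(ii) at most $\Lambda$ indices $i$ satisfy $|v_i^Tx|\le1/k$;*

*(iii) $\big|\sum_is_i(\phi-\Pi\phi)(v_i^Tx)\big|\le\Lambda\sqrt k$.*

We take $L_0$ large enough that $\Lambda^{23}\le e^L$, and fix the scales

$$
b=\Lambda^2\sqrt k,\quad M=\Lambda^3\sqrt k,\quad \tau_0=\frac1{k\Lambda^2},\quad \theta=\frac1{k\Lambda^6},\quad \tau=\frac1{k\Lambda^8},\quad r_0=\frac{\tau}{L\kappa}.
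$$

Note that $r_0\ge e^{-3L}$. A function $q$ is *tame at level $M'$* if $\|q\|_{L^2}\le kM'$ and there is a set $G$, whose complement has negligible probability, on which $|q|\le M'$ and Lemma 1(ii) holds.

For a small constant $\epsilon=\epsilon(\alpha)\le1/2$, define

$$
\varphi(z)=\phi(z)+b\,\mathbb I\{|z|\le\tau_0\},\qquad \Phi=h_t/\beta_t-\epsilon(\varphi-\Pi\varphi).
$$

The data to be fitted are $g^*=(1+B)(0,s_1v_1,\dots,s_kv_k)$.

**Lemma 2.** *For suitable $t$ and $\epsilon$ there is $g$ with $\|g\|_\infty\le1$ such that*

$$
q_0(x)=\sum_is_i\Phi(v_i^Tx)+Q_g(x)+B\sqrt{\pi/2}
$$

*has the following properties.*

*(a) $\mathbb E[q_0\psi]=g^*$.*

*(b) If $w$ is far, then $|\eta_{q_0}(w)-B|\le1/2$. If $w$ is near $v_i$, then $s_i\eta_{q_0}(w)\ge-1/2$.*

*(c) $s_i\mathbb E[q_0R_{i,u}]\le B\Delta(r)-c\,\omega(r)$ for $r\le r_1$.*

*(d) $q_0$ is tame at level $M$, and on its set $G$*

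$$
\Big|q_0(x)+\epsilon b\sum_is_i\mathbb I\{|v_i^Tx|\le\tau_0\}\Big|\le C\Lambda\sqrt k .
$$

We next clear weight of sign $s_i$ from the slab $|v_i^Tx|\le\tau$. Deleting it could change the network substantially, so we move it a short distance instead. Let

$$
A_\pm=\{x:\ |v_i^Tx|>\tau\ \text{ for all } i \text{ with } s_i=\pm1\}.
$$

Let $x'=x\cos\theta+x''\sin\theta$, where $x,x''$ are independent standard Gaussian vectors. For a tame $q$ define

$$
Z=q(x)\,\mathbb I\{x\in G\}\,\frac{\mathbb I\{x'\in A_{\operatorname{sgn}q(x)}\}}{\mathbb P(x'\in A_{\operatorname{sgn}q(x)}\mid x)},\qquad \tilde q(x')=\mathbb E[Z\mid x'], \tag{4}
$$

with $Z=0$ when $q(x)=0$.

**Lemma 3.** *If $q$ is tame at level $M'$, then $|Z|\le 2M'$ and $|\tilde q|\le2M'$. Moreover $s_i\tilde q\le0$ on the slab $\{|v_i^Tx|\le\tau\}$. For every test function $F$ and all $i,u$,*

$$
|\mathbb E[(\tilde q-q)F]|\le CM'\theta,\qquad |\mathbb E[(\tilde q-q)R_{i,u}]|\le CM'\theta r .
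$$

The main result of this subsection is that the margin survives this operation, even at scales much smaller than $\theta$.

**Lemma 4.** *For $r_0\le r\le r_1$ we have $s_i\mathbb E[\tilde q_0R_{i,u}]\le B\Delta(r)-c\,\omega(r)$.*

*Proof.* Let $r_2=\tau_0/(2L)$. The function $\omega(r)/r$ is increasing, so it is at least $c/(L\Lambda^2\sqrt k)$ for $r\ge r_2$. In this range the error in Lemma 3 satisfies $CM\theta r\le CL\Lambda^{-1}\omega(r)$, and Lemma 2(c) gives the claim.

Now let $r\le r_2$. Let $\mathcal E$ be the event that $x\in G$, that $|v_i^Tx|\le\tau_0$, and that both $|v_{i'}^Tx|$ and $|v_{i'}^Tx'|$ exceed $\tau_0$ for every $i'\neq i$. On $\mathcal E$, Lemma 2(d) gives $s_iq_0(x)\le-\epsilon b/2$. Also $x'\in A_{-s_i}$, because this set places no condition on $v_i^Tx'$. Therefore

$$
s_iZ\le-\epsilon b/2+3M\,\mathbb I_{\mathcal E^c}.
$$

Outside an event of negligible probability we have $x\in G$, $|u^Tx'|\le Lr$ and $|v_i^T(x-x')|\le L\theta$. In that case (3) gives $R_{i,u}(x')\le2Lr\,\mathbb I\{|v_i^Tx'|\le Lr\}$, and $R_{i,u}(x')\ne0$ implies $|v_i^Tx|\le\tau_0$.

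For $i'\ne i$, the Gaussian pairs $(v_i^Tx',v_{i'}^Tx)$ and $(v_i^Tx',v_{i'}^Tx')$ have correlation at most $2^{-\alpha}$ in absolute value. Their densities are thus at most $C$. Since $r\ge e^{-3L}$, a union bound yields

$$
\mathbb E[R_{i,u}(x')\mathbb I_{\mathcal E^c}]\le CL^2r^2k\tau_0+\text{negligible}\le CL^2\Lambda^{-2}r^2 .
$$

Using $M=\Lambda b$ and $\omega(r)\le\sqrt k\,r^2$, we conclude that

$$
s_i\mathbb E[\tilde q_0R_{i,u}]=\mathbb E[s_iZR_{i,u}(x')]\le-cbr^2+CL^2\Lambda^{-1}br^2\le-c\,\omega(r).\qquad\square
$$

### 3.2 Proof of Exact Recovery

Let $N=\lceil\Lambda^{13}d/r_0\rceil$ and $J=\lceil L^2\rceil$. We use disjoint batches $I_0,\dots,I_{J+1}$ of $N$ samples each, and set $p_j=0$ on any other samples. We may therefore assume that

$$
n=(J+2)N\le\Lambda^{23}\kappa kd\le e^{3L}.
$$

We work on the event $\max_j\|x_j\|\le L\sqrt d$, which fails with negligible probability. Two concentration bounds are needed.

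**Lemma 5.** *Let $q$ be a fixed function with $|q|\le2M'$, let $\mathbb E_N$ be the average over one batch, and put $\zeta=M'\Lambda^{-6}k^{-1/2}$. Except with negligible probability,*

$$
|(\mathbb E_N-\mathbb E)[qF]|\le\zeta,\qquad |(\mathbb E_N-\mathbb E)[qR_{i,u}]|\le\zeta\,\omega(r)
$$

*for all test functions $F$ and all $i,u$ with $r_0\le r\le1$.*

**Lemma 6.** *With probability at least $1-2e^{-2L}$, every unit vector $w$ satisfies*

$$
\sum_j(w^Tx_j)^2\,\mathbb I\{|w^Tx_j|>L\}\le6d .
$$

*Proof of Proposition 2.* Each batch fits the Sobolev residual left by the earlier ones. For $\nu=0,\dots,J$ and $j\in I_\nu$, set $p_j=\tilde q_\nu(x_j)/N$, where for $\nu\ge1$

$$
g^{(\nu)}=g^*-\sum_{j\in I_0\cup\dots\cup I_{\nu-1}}p_j\psi(x_j),\qquad q_\nu=Q_{g^{(\nu)}},\qquad e_\nu=\|g^{(\nu)}\|_\infty .
$$

Condition on the earlier batches. By Proposition 1 and Lemma 1, $q_\nu$ is tame at level $M_\nu=C\Lambda\sqrt k\,e_\nu$ for $\nu\ge1$. For every $\nu\ge0$ we have $g^{(\nu+1)}=\mathbb E[q_\nu\psi]-\mathbb E_N[\tilde q_\nu\psi]$. Lemmas 3 and 5 therefore give

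$$
e_1\le C\Lambda^{-3},\qquad e_{\nu+1}\le C\Lambda^{-5}e_\nu\le e_\nu/2 .
$$

Thus $\sum_\nu e_\nu\le C\Lambda^{-3}$, the residual $e_{J+1}$ is negligible, and $|p_j|\le2M/N$ on these batches.

*The exact fit.* As in [7], we now invert the empirical Gram matrix. Let

$$
\mathcal D=\{x:\ \|x\|\le L\sqrt d,\ \min_i|v_i^Tx|\ge e^{-10L}\},\qquad H=\frac1N\sum_{j\in I_{J+1}}\mathbb I_{\mathcal D}(x_j)\psi(x_j)\psi(x_j)^T .
$$

By Cauchy–Schwarz, $\|\mathbb EH-H^\infty\|\le Ckd\,\mathbb P(\mathcal D^c)^{1/2}\le Ce^{-3L}$. Each summand of $H$ is positive semidefinite with norm at most $\varrho=2kdL^2/N$. The matrix Chernoff inequality [15, Theorem 5.1.1] states that

$$
\mathbb P\big[\lambda_{\min}(H)\le\tfrac12\lambda_{\min}(\mathbb EH)\big]\le(k+1)d\,e^{-\lambda_{\min}(\mathbb EH)/(8\varrho)} .
$$

This is negligible because $\lambda_*\ge c$ and $N\ge\Lambda^{21}kd$. Hence $H\succeq cI$, which proves the spanning claim. For $j\in I_{J+1}$ set

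$$
p_j=N^{-1}\mathbb I_{\mathcal D}(x_j)\,\psi(x_j)^TH^{-1}g^{(J+1)}.
$$

Now $\sum_jp_j\psi(x_j)=g^*$ exactly. It follows that $\sum_jp_jx_j=0$, that $\eta(v_i)=(1+B)s_i$, and that

$$
s_i\eta(v_i+u)=1+B+s_i\sum_jp_jR_{i,u}(x_j). \tag{5}
$$

The coefficients of the last batch have negligible $\ell_1$ norm. On $\mathcal D$, (3) gives $R_{i,u}\le2e^{10L}L^2d\,r^2$. So this batch contributes at most $r^2/8$ to the sum in (5). We also have $\|p\|\le2M\sqrt n/N\le1/2$.

We claim that for all $i$ and all $r\le r_1$,

$$
s_i\sum_{j\notin I_{J+1}}p_jR_{i,u}(x_j)\le B\Delta(r)+r^2/8. \tag{6}
$$

*The range $r\ge r_0$.* By Lemmas 4 and 5, batch $0$ contributes at most $B\Delta(r)-(c-\Lambda^{-3})\omega(r)$. Consider a batch $\nu\ge1$. If $r\le1/k$, then (3) gives

$$
|\mathbb E[\tilde q_\nu R_{i,u}]|\le M_\nu r^2\le C\Lambda e_\nu\,\omega(r).
$$

If $r\ge1/k$, then Proposition 1 and Lemma 3 give

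$$
|\mathbb E[\tilde q_\nu R_{i,u}]|\le Ce_\nu r^2+CM_\nu\theta r\le Ce_\nu\,\omega(r).
$$

Adding the sampling errors of Lemma 5, batches $1,\dots,J$ together contribute at most $C\Lambda^{-2}\omega(r)$. This proves (6) in this range.

*The range $r<r_0$.* Suppose $s_ip_jR_{i,u}(x_j)>0$. By the sign property in Lemma 3 and by (3),

$$
|u^Tx_j|\ge|v_i^Tx_j|>\tau\ge L\kappa r .
$$

If $\kappa=\sqrt d$, this contradicts $\|x_j\|\le L\sqrt d$, so no term in (6) is positive. Otherwise we bound the positive terms using $R_{i,u}(x_j)\le2(u^Tx_j)^2/\tau$. By Lemma 6 their sum is at most

$$
\frac{2M}N\cdot\frac2\tau\cdot6d\,r^2\le24\Lambda^{-10}\,\frac{\sqrt k}{\kappa}\,r^2 .
$$

If $\kappa=\sqrt k$, this is at most $r^2/8$. If $\kappa=1$, then $B=\sqrt k$ and it is at most $B\Delta(r)$. This completes the proof of (6).

*The bound (2).* By (5) and (6), $s_i\eta(v_i+u)\le B\sqrt{1+r^2}+1+r^2/4$. Since $\eta$ is even and homogeneous, a unit vector $w$ near $v_i$ satisfies

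$$
s_i\eta(w)\le B+\frac{1+r^2/4}{\sqrt{1+r^2}}\le B+1-\frac{r^2}{10},\qquad \operatorname{dist}(w)\le r .
$$

Proposition 1 and Lemmas 3 and 5 give $|\eta-\eta_{q_0}|\le C\Lambda^{-3}\le1/4$ on the sphere. By Lemma 2(b), $s_i\eta\ge-3/4$ near $v_i$, and $|\eta|\le B+3/4$ at far points. Since $\operatorname{dist}(w)^2\le2$, (2) follows. The total failure probability is $2e^{-2L}$ plus a negligible term, which is less than $\delta$. $\square$

*Proof of Theorem 1.* Put $\bar p=2p/(1+B)$. Since $\sum_jp_jx_j=0$, we have $\sum_j\bar p_j\sigma(w^Tx_j)=\eta(w)/(1+B)$. In particular $\bar p^Ty=\|a^*\|_1$. Using $\Omega\ge\sum_l|a_l|\|w_l\|$ and (2), every network satisfies

$$
\Omega\ \ge\ \|a^*\|_1+\sum_j\bar p_j\big(f(x_j)-y_j\big)+\frac{D}{10(1+B)}. \tag{7}
$$

After rescaling its neurons, the teacher is feasible for (1) with $\Omega=\|a^*\|_1$. It is therefore a minimizer, and every minimizer has $D=0$. So each active neuron of a minimizer is parallel to some $v_i$.

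Since $2\sigma(\pm v_i^Tx)=v_i^T\psi_i(x)\pm v_i^T\psi_0(x)$, we can write $f-f^*=g^T\psi$ for some $g$. This function vanishes on the samples, and the $\psi(x_j)$ span the whole space. Hence $g=0$ and $f=f^*$. $\square$

*Proof of Corollary 1.* We follow the argument of [5]. Let $e_j=f(x_j)-y_j-\xi_j$. Comparison with the teacher gives $\frac12\|e\|^2+\lambda\Omega\le\frac12\|\xi\|^2+\lambda\|a^*\|_1$. By (7),

$$
\frac{\lambda D}{10(1+B)}\le\tfrac12\|\xi\|^2-\tfrac12\|e\|^2-\lambda\bar p^T(e+\xi)\le\tfrac12\|\xi-\lambda\bar p\|^2 .
$$

It remains to use $\|\bar p\|\le1$ and $1+B\le2\sqrt k$. $\square$

## 4 Proof of Theorem 2

We first show that exact recovery forces a certificate to exist. Almost surely no two $v_i$ are parallel and no $v_i^Tx_j$ vanishes. The gradient of $f^*$ jumps by a vector of norm $|a_i^*|$ across a generic point of $v_i^\perp$. Only neurons parallel to $v_i$ can contribute to this jump. Hence any network computing $f^*$ has $\Omega\ge\|a^*\|_1$.

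Let $\mathcal K\subset\mathbb R^n$ be the convex hull of the vectors $\pm(\sigma(w^Tx_j))_j$ with $\|w\|=1$. Since $m>n$, Carathéodory's theorem shows that the value of (1) is the gauge of $y$ with respect to $\mathcal K$. This gauge is at most $\|a^*\|_1$.

Suppose that a minimizer computes $f^*$. Then the gauge equals $\|a^*\|_1$. A supporting functional gives $p\in\mathbb R^n$ such that $\eta(w)=\sum_jp_j\sigma(w^Tx_j)$ satisfies $|\eta(w)|\le\|w\|$ and $\sum_ia_i^*\eta(v_i)=\|a^*\|_1$. Thus $\eta(v_i)=s_i$. The function $\|w\|-s_i\eta(w)$ is minimized at $v_i$ and is differentiable there, so

$$
\nabla\eta(v_i)=\sum_jp_j\,\mathbb I\{v_i^Tx_j>0\}\,x_j=s_iv_i\qquad(1\le i\le k). \tag{8}
$$

**(a)** Condition on the inputs. By (8), the vector $(s_iv_i)_i\in\mathbb R^{kd}$ lies in one of finitely many fixed subspaces of dimension at most $n$, one for each activation pattern. If $n<kd$ this has probability zero, because a nonzero linear functional of $(v_i)_i$ has no atoms.

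**(b)** Define $L$ and negligible quantities as in Section 3, now with absolute constants. By (a) and the choice of $c_0$ we may assume

$$
kd\le n\le\frac{kd\sqrt{\min(k,d)}}{500L^3}. \tag{9}
$$

In particular $\min(k,d)\ge L^6$, and each sign occurs at least $k/3$ times.

Except with negligible probability, $\|x_j\|\le2\sqrt d$ for all $j$. Given such an $x_j$, the variables $v_i^Tx_j$ are independent, identically distributed and subgaussian with an absolute constant. Each lies in $[-\rho,\rho]$ with probability at least $c_0\rho$, where $\rho=L^2/k$. So, except with negligible probability, every $j$ has these two properties:

1. $|\sum_is_i\sigma(v_i^Tx_j)|\le L\sqrt k$.
2. There are neurons of both signs with $|v_i^Tx_j|\le\rho$.

For each pair $(i,j)$, let $S_{ij}$ be the set of $l\neq j$ with $|v_i^Tx_l|\le d/(100n)$. Its expected size is at most $d/100$, so $|S_{ij}|\le d/4$ except with probability $e^{-c_0d}$. Let $e_{ij}$ be the normalized projection of $x_j$ onto the orthogonal complement of $v_i$ and $\{x_l:l\in S_{ij}\}$.

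The set $S_{ij}$ depends only on the components of the inputs along $v_i$. Conditionally on these, $(e_{ij}^Tx_j)^2$ is chi-squared with at least $3d/4-1$ degrees of freedom, and $e_{ij}^Tx_l$ is standard normal for $l\notin S_{ij}\cup\{j\}$. Except with negligible probability, all pairs therefore satisfy

$$
e_{ij}^Tx_j\ge\sqrt d/2,\qquad |e_{ij}^Tx_l|\le L\quad(l\ne j).
$$

Now fix $j$ with $p_j\neq0$. By property 2 there is $i$ with $s_i=\operatorname{sgn}p_j$ and $|v_i^Tx_j|\le\rho$. Set

$$
r=4\rho/\sqrt d,\qquad w=v_i-\operatorname{sgn}(v_i^Tx_j)\,r\,e_{ij}.
$$

Moving from $v_i$ to $w$ switches the gate of $x_j$, and $|w^Tx_j|\ge\rho$. No other gate switches. Indeed, the inputs in $S_{ij}$ are orthogonal to $e_{ij}$, and for the others $rL<d/(100n)$ by (9). Using (8),

$$
1+|p_j|\rho\le1+|p_j||w^Tx_j|=s_i\eta(w)\le\|w\|\le1+8\rho^2/d .
$$

Thus $|p_j|\le8L^2/(kd)$ for every $j$. Property 1 then gives

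$$
k=\sum_is_i\eta(v_i)=\sum_jp_j\sum_is_i\sigma(v_i^Tx_j)\le\frac{8L^3n}{d\sqrt k}.
$$

So $n\ge k^{3/2}d/(8L^3)$, which contradicts (9). $\square$

## A Supplementary proofs for Section 3

We take $t\ge\max(8,4/\alpha)$. By Gershgorin's theorem, the Gram matrix of the tensors $v_i^{\otimes t/4}$ has norm at most $1+k\mu^{t/4}\le2$. Hence

$$
\sum_i|v_i^Tw|^{t/2}\le2\qquad\text{for all unit }w. \tag{10}
$$

Cramér's inequality [1, 22.14.17] states that $|h_l(z)|\le1.09\,e^{z^2/4}$. It shows that all Hermite coefficients of $\phi$ are at most $C_0$ in absolute value. Those of $b\,\mathbb I\{|z|\le\tau_0\}$ are at most $C_0b\tau_0=C_0/\sqrt k$.

We also recall Gaussian hypercontractivity [10, Chapter 5]. Let $U_\rho$ be the Ornstein–Uhlenbeck operator, which multiplies Hermite components of degree $l$ by $\rho^l$. For $\ell\ge2$,

$$
\|U_\rho F\|_{L^\ell}\le\|F\|_{L^{1+\rho^2(\ell-1)}},\qquad \|Q\|_{L^\ell}\le\ell^{t/2}\|Q\|_{L^2}\quad\text{if }\deg Q\le t .
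$$

*Proof of Lemma 1.* Let $\ell$ be the even integer in $[L^2,L^2+2)$. Part (i) follows from the second inequality above and Markov's inequality. If $k^{\alpha/2}<2\ell^2$, then $k\le L^C$. In that case (ii) is trivial, and (iii) follows from $\phi\le\sqrt k$ and (i). We may therefore assume that $\gamma:=\ell^2\mu\le k^{-\alpha/2}/2$.

Put $\rho^2=\ell\mu\le1/2$. Any $\ell$ or fewer of the variables $v_i^Tx$ have covariance at least $(1-\rho^2)I$, so their joint density is at most $1$. The probability that $\ell$ of them lie in $[-1/k,1/k]$ is thus at most $\binom k\ell(2/k)^\ell\le2^\ell/\ell!$. This proves (ii).

For (iii) we use a moment bound in the spirit of [14]. Let $F=\phi-\Pi\phi$. Since $\phi\le\sqrt k$ and $\mathbb E\phi^2\le C_0L$, we have

$$
\|F\|_{L^a}\le L^Ck^{1/2-1/a}\qquad(2\le a\le2\ell).
$$

For an index set $S$ with $|S|\le\ell$, the vector $(v_i^Tx)_{i\in S}$ has the law of $\sqrt{1-\rho^2}\,X+\rho Y$. Here $X$ is a standard Gaussian vector, and $Y$ is an independent Gaussian vector with standard marginals. Conditioning on $Y$ and applying Hölder's inequality gives, for multiplicities $m_i\ge1$ with sum $\ell$,

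$$
\Big|\mathbb E\prod_{i\in S}F(v_i^Tx)^{m_i}\Big|\le\prod_{i\in S}\|U_\rho(F^{m_i})\|_{L^\ell}.
$$

The function $F$ has no components of degree below $t$. So a factor with $m_i=1$ is at most

$$
\|U_{\sqrt\gamma}F\|_{L^2}\le\gamma^{t/2}\|F\|_{L^2}\le L^Ck^{-1/2}.
$$

A factor with $m_i\ge2$ is at most $\|F^{m_i}\|_{L^{1+\gamma}}\le L^{Cm_i}k^{m_i/2-1+\gamma}$, and $k^\gamma\le C$. In both cases the factor is at most $L^{Cm_i}k^{m_i/2-1}$.

Now expand $\mathbb E\big(\sum_is_iF(v_i^Tx)\big)^\ell$ according to the partition of the $\ell$ positions into equal indices. There are at most $\ell^\ell$ partitions, and at most $k$ choices of index for each block. The moment is therefore at most $(\ell L^C\sqrt k)^\ell$. Markov's inequality gives (iii). $\square$

*Proof of Lemma 2.* For unit $v,w$, the Hermite expansion gives $\mathbb E[\Phi(v^Tx)|w^Tx|]=K(v^Tw)$, where $K(\rho)=\sum_{l\ge t}K_l\rho^l$. The definition of $\Pi$, the coefficient bounds above and $\sum_l|\beta_l|<\infty$ imply

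$$
K(1)=1,\qquad |K_t-1|+\sum_{l>t}|K_l|\le C_0\epsilon .
$$

For small $\epsilon$ we thus have $\sum_l|K_l|\le2$ and $0\le K(\rho)\le2\rho^t$.

Let $\bar\mu=2^{-\alpha}+r_1<1$ and $\gamma_t=\sup_{l\ge t}l^2\bar\mu^{\,l/2-2}$. If $w$ is near $v_i$ and $i'\neq i$, then $\rho=v_{i'}^Tw$ satisfies $|\rho|\le\bar\mu$. At such a point, the value, gradient and Hessian of $w\mapsto\|w\|K(v_{i'}^Tw/\|w\|)$ each have norm at most

$$
|K(\rho)|+|K'(\rho)|+|K''(\rho)|\le6\gamma_t|\rho|^{t/2}.
$$

By (10), the sum of these bounds over $i'\ne i$ is at most $12\gamma_t$.

The $i$-th term of $q_0$ contributes exactly $s_iv_i$ to $\mathbb E[q_0\psi_i]$. The constant term contributes $B\|w\|$ to $\eta_{q_0}$. Let $g_0=0$, and let $g_i$ cancel the contribution of the terms $i'\ne i$ to $\mathbb E[q_0\psi_i]$. Then $\|g\|_\infty\le12\gamma_t$, and (a) holds because $\Phi$ is even.

With $C_0$ as in Proposition 1, fix $t$ so large that

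$$
12(1+C_0t^2)\gamma_t\le\tfrac14,\qquad 4(1+r_1^2)^{-t/4}\le\tfrac14 .
$$

Near $v_i$, the terms $i'\ne i$ and $Q_g$ together then have value and Hessian bounded by $1/4$. Since $K\ge0$, this gives the second half of (b). If $w$ is far, then $\max_i|v_i^Tw|\le(1+r_1^2)^{-1/2}$, so $\sum_iK(v_i^Tw)\le1/4$ by (10). This gives the first half.

For (c), we bound each contribution to $s_i\mathbb E[q_0R_{i,u}]$.

- The constant term gives $B\Delta(r)$.
- The terms $i'\ne i$ and $Q_g$ give at most $r^2/8$, by Taylor's theorem and homogeneity.
- The term $h_t/\beta_t$ gives $(1+r^2)^{(1-t)/2}-1\le-r^2/2$.
- The term $\epsilon\Pi\varphi$ gives at most $C\epsilon r^2$, by (3) and because $\Pi\varphi$ times the Gaussian density is bounded by $C$. We choose $\epsilon$ so that this is at most $r^2/8$.
- The term $-\epsilon\varphi$ gives at most $-c\,\omega(r)$. Indeed, the event $\{0<v_i^Tx\le r,\ u^Tx\le-2r\}$ has probability at least $c_0r$. On it $R_{i,u}\ge2r$ and $\varphi(v_i^Tx)\ge\phi(r)$.

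Adding these proves (c).

The function inside the absolute value in (d) equals $-\epsilon\sum_is_i(\phi-\Pi\phi)(v_i^Tx)$ plus a polynomial of degree at most $t$. This polynomial has four parts, each of $L^2$ norm at most $C\sqrt k$. For $\sum_is_ih_t(v_i^Tx)/\beta_t$ this follows from $k\mu^t\le1$. For $Q_g$ it follows from Proposition 1, and for the constant it is clear. The last part is a sum of $k$ ridge functions with profile $\pm\epsilon\Pi(b\,\mathbb I\{|z|\le\tau_0\})$, each of norm at most $C/\sqrt k$.

Lemma 1 now gives the bound in (d), together with Lemma 1(ii), on a set $G$ whose complement has negligible probability. On $G$ we have $|q_0|\le\epsilon b\Lambda+C\Lambda\sqrt k\le M$. Finally, $\|q_0\|_{L^2}\le Ckb\le kM$. $\square$

*Proof of Lemma 3.* Fix $x\in G$. Each of the at most $\Lambda$ indices with $|v_i^Tx|\le1/k$ satisfies $\mathbb P(|v_i^Tx'|\le\tau\mid x)\le\tau/\sin\theta\le2\Lambda^{-2}$. For the other indices this probability is negligible, because $1/k=\Lambda^6\theta$. The denominator in (4) is therefore at least $1/2$, which gives the bounds on $Z$ and $\tilde q$. If $|v_i^Tx'|\le\tau$, then $x'\notin A_{s_i}$, so $s_iZ\le0$. This gives the sign property.

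Since $\mathbb E[Z\mid x]=q(x)\mathbb I_G(x)$, every $F\in L^4$ satisfies

$$
|\mathbb E[(\tilde q-q)F]|\le2M'\,\mathbb E|F(x')-F(x)|+kM'\|F\|_{L^4}\,\mathbb P(G^c)^{1/4}.
$$

We have $\|F\|_{L^4}\le C_0$ for test functions and $\|R_{i,u}\|_{L^4}\le C_0r$, so the last term is within the claimed bounds. It remains to bound $\mathbb E|F(x')-F(x)|$. For the $1$-Lipschitz functions $|w^Tx|$ and $w^Tx$, each of which depends on one coordinate, it is at most $\theta$.

Let $z=v_i^Tx$ and $z'=v_i^Tx'$. Since $z+z'$ and $z-z'$ are independent, any fixed number lies between $z$ and $z'$ with probability at most $C_0\theta$. A function of $z$ with total variation $V$ therefore changes by at most $C_0\theta V$ in expectation. The components of $(x,x')$ orthogonal to $v_i$ are independent of $(z,z')$.

Write $w^T\psi_i(x)=(w^Tv_i)|z|+\operatorname{sgn}(z)\,w_\perp^Tx$, where $w_\perp\perp v_i$. The preceding facts show that this changes by at most $C_0\theta$ in expectation. Finally, $R_{i,u}$ is a function of $z$ and $u^Tx$. It has total variation $4|u^Tx|$ in the first variable and is $2$-Lipschitz in the second. Changing one variable at a time gives the bound $C_0\theta r$. $\square$

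*Proof of Lemma 5.* We use Bernstein's inequality [4, Theorem 2.10]: if $\mathbb E|X|^l\le\frac{l!}2VA^{l-2}$ for all $l\ge2$, then

$$
\mathbb P\Big[|(\mathbb E_N-\mathbb E)X|>\sqrt{2Vs/N}+As/N\Big]\le2e^{-s}.
$$

By (3), $\mathbb E R_{i,u}^l\le l!\,(C_0r)^l\,r$. Take $s=dL^2$, so that $s/N\le r_0$. For fixed $i,u$ with $r\ge r_0$, the deviation of $qR_{i,u}$ is then at most $C_0M'r^{3/2}L\sqrt{d/N}$, except with probability $2e^{-dL^2}$. The same bound with $r=1$ holds for a fixed test function.

Take a union bound over $i$ and over $e^{-20L}$-nets of the parameter sets, each of size at most $e^{21dL}$. All the functions involved are $2\|x\|$-Lipschitz in their parameter. Since $\|x_j\|\le L\sqrt d$ and $r_0^{3/2}N^{-1/2}\ge e^{-6L}$, the bounds extend to all parameters with a larger $C_0$.

Finally, $r^{3/2}\le\omega(r)\sqrt{2/(kr_0)}$, $kr_0\le1$, and

$$
C_0M'L\sqrt{\frac{2d}{Nkr_0}}\le 2C_0L\,M'\Lambda^{-13/2}k^{-1/2}\le\zeta.\qquad\square
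$$

*Proof of Lemma 6.* An $s\times d$ standard Gaussian matrix has norm greater than $\sqrt d+\sqrt s+\sqrt{10sL}$ with probability at most $e^{-5sL}$. There are at most $e^{3sL}$ subsets of $s$ samples. So this norm bound holds for all nonempty subsets with probability at least $1-2e^{-2L}$.

Suppose the sum $\Sigma$ in the lemma has $s$ nonzero terms. Then $sL^2\le\Sigma\le3d+33sL$. Hence $\Sigma\le3d+33\Sigma/L$, which gives $\Sigma\le6d$. $\square$

## B Proof of Proposition 1

We look for an interpolant in the span of the tangent spaces at the tensors $v_i^{\otimes t}$, as is done for tensor certificates in [11]. For $z=(z_1,\dots,z_k)$ with $z_i\in\mathbb R^d$, let

$$
T=\sum_iv_i^{\otimes(t-1)}\otimes z_i,\qquad P(w)=\langle T,w^{\otimes t}\rangle=\sum_i(v_i^Tw)^{t-1}z_i^Tw .
$$

Let $\mathrm{He}_t(x)$ be the Hermite tensor of order $t$, and put $I_t(T)=\langle T,\mathrm{He}_t(x)\rangle/\sqrt{t!}$. By Hermite orthogonality, $\|I_t(T)\|_{L^2}\le\|T\|_F$, and $\mathbb E[I_t(T)|w^Tx|]=\beta_tP(w)$ for unit $w$. Set

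$$
Q_g(x)=g_0^Tx+I_t(T)/\beta_t .
$$

By parity, $\mathbb E[Q_g\psi_0]=g_0$ and $\eta_{Q_g}(w)=P(w)\|w\|^{1-t}$. For $i\ge1$ it follows that

$$
\mathbb E[Q_g\psi_i]=\nabla P(v_i)-(t-1)P(v_i)v_i=z_i+\sum_{i'\ne i}E_{ii'}z_{i'},\qquad\|E_{ii'}\|\le2t\mu^{t-2}.
$$

Since $k\ge2$, we have $2tk\mu^{t-2}\le1/2$ for $t\ge t_0(\alpha)$. The block matrix $E$ then has operator norm at most $1/2$, both for $\|\cdot\|_\infty$ and for the Euclidean norm. So we can choose $z$ with

$$
\mathbb E[Q_g\psi]=g,\qquad \|z\|_\infty\le2\|g\|_\infty,\qquad \|z\|\le2\|g\| .
$$

As in [7], the relevant Gram matrix is a scalar kernel times an identity block. Namely, $\|T\|_F^2=z^T(\Gamma\otimes I_d)z$, where $\Gamma_{ii'}=(v_i^Tv_{i'})^{t-1}$ and $\|\Gamma\|\le2$. This gives $\|Q_g\|_{L^2}\le C(t)\|g\|$.

Differentiating $P(w)\|w\|^{1-t}$ twice and using (10), we obtain for unit $w$

$$
|\eta_{Q_g}(w)|+\|\nabla^2\eta_{Q_g}(w)\|\le C_0t^2\|z\|_\infty\sum_i|v_i^Tw|^{t-3}\le C_0t^2\|g\|_\infty .
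$$

Finally, Cauchy–Schwarz gives $\|g\|^2=\mathbb E[Q_g\,g^T\psi]\le C(t)\|g\|\,(g^TH^\infty g)^{1/2}$. Hence $\lambda_*\ge C(t)^{-2}$. $\square$
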